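\documentclass[10pt,a4paper]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ve}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ca}{c_{\mathrm{abs}}}

\title{\bf Infinitely many thresholds in the lower tail of the discrepancy\\ of Monte Carlo point sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If $c$ is large enough, then $N$ independent uniform points in $[0,1]^s$ have star-discrepancy at most $c\sqrt{s/N}$ with high probability. We study this probability for smaller $c$, when $s$ is large and $N$ exceeds a suitable power of $s$. We show that there are constants $\kappa_1>\kappa_2>\dots$, of size $\kappa_t=2^{-t/2+O(\log t)}$, with the following property. For fixed $c\in(\kappa_{t+1},\kappa_t)$ and $\alpha>2t-1$, all large $s$ and all $N\geq s^{\alpha}$, the probability lies between $\exp(-C(s\log s)^t)$ and $\exp(-s^t/C)$. Thus the lower tail passes, up to logarithms, through all the speeds $s,s^2,s^3,\dots$, with a sharp threshold between any two consecutive ones. In the same range of $N$, the best constant that holds with probability $\exp(-s^\beta)$ tends to $\kappa_t$ for every $\beta\in(t-1,t)$.
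\end{abstract}

\section{Introduction and statement of results}

Let $X_1,\dots,X_N$ be independent and uniformly distributed in $[0,1]^s$, and let $D_N^*$ be the star-discrepancy of this Monte Carlo point set. Put
$$
p(c,s,N)=\PP\Big(D_N^*\leq c\sqrt{s/N}\Big).
$$
Heinrich, Novak, Wasilkowski and Wo\'zniakowski \cite{hnww} proved that $p(c,s,N)>0$ for an absolute constant $c$. Aistleitner and Hofer \cite{ah} asked how this probability depends on $c$. They showed that it is at least $q$ as soon as
\begin{equation}\label{ahb}
c\geq 5.7\sqrt{4.9+s^{-1}\log\big((1-q)^{-1}\big)}.
\end{equation}
The constants in bounds of this type have since been reduced, see \cite{gh,gpw,suz}. Dick \cite{dick} proved that no choice of points improves the exponent of $N$ in a bound that is polynomial in $s$. On the other side, Doerr \cite{doerr} showed that $p(c,s,N)$ is exponentially small in $s$ if $c$ is a small constant and $N\geq s$.

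These results leave open how rare the point sets are that beat a typical random set by a given factor. The right-hand side of \eqref{ahb} stays above $12.6$ however small $q$ is, and Doerr's estimate is compatible with a probability of order $e^{-O(s)}$ for every $c>0$. We show that the answer changes infinitely often as $c$ decreases.

\begin{theorem}\label{th1}
There are constants $\kappa_1>\kappa_2>\dots$, positive and tending to $0$, such that the following holds. Let $t\geq1$ be an integer, $\alpha>2t-1$ and $c>0$. There is $C=C(t,\alpha,c)$ such that for all $s\geq C$ and $N\geq s^\alpha$
\begin{align}
p(c,s,N)&\leq \exp\big(-s^t/C\big) &&\text{if } c<\kappa_t,\label{up}\\
p(c,s,N)&\geq \exp\big(-C(s\log s)^t\big) &&\text{if } c>\kappa_{t+1},\label{low}\\
p(c,s,N)&\geq 1-\exp(-s/C) &&\text{if } c>\kappa_1.\label{top}
\end{align}
\end{theorem}

So $p(c,s,N)=\exp(-s^{t+o(1)})$ for $\kappa_{t+1}<c<\kappa_t$ and $N\geq s^\alpha$. Let $c^*(q,s,N)=\inf\{c:p(c,s,N)\geq q\}$ be the best number that could replace the right-hand side of \eqref{ahb}. For small $q$ it converges to a step function.

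\begin{cor}\label{co1}
Let $t\geq 1$ be an integer, $t-1<\beta<t$ and $\alpha>2t-1$. As $s\to\infty$, uniformly for $N\geq s^\alpha$,
$$
c^*\big(e^{-s^\beta},s,N\big)\to\kappa_t .
$$
In the same regime, the smallest star-discrepancy among $\lceil e^{s^\beta}\rceil$ independent Monte Carlo point sets, divided by $\sqrt{s/N}$, tends to $\kappa_t$ in probability.
\end{cor}

For example, if $N\geq s^6$, then the best of $\exp(s^{1.99})$ random point sets is asymptotically no better than the best of $\exp(s^{1.01})$. The best of $\exp(s^{2.01})$ is better by a constant factor.

The thresholds can be described as follows. For $u,u'\in[0,\infty)^s$ let
$$
a(u)=\sum_{i=1}^s u_i,\qquad Q(u,u')=\frac1s\sum_{i,j=1}^s\min(u_i,u_j'),\qquad R(u,u')=\sum_{i=1}^s\min(u_i,u_i')-Q(u,u').
$$
Put $e_t(y)=\sum_{p\geq t}y^p/p!$, and let $H_t$ be the centred Gaussian field with covariance
\begin{equation}\label{cov}
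\E H_t(u)H_t(u')=e^{Q(u,u')-a(u)-a(u')}\,e_t\big(R(u,u')\big).
\end{equation}
Then $H_0$ is the Brownian sheet in the coordinates $x_i=e^{-u_i}$.

\begin{theorem}\label{th2}
For every $t\geq1$ the limit
$$
\kappa_t=\lim_{s\to\infty}\frac{1}{\sqrt s}\E\sup_u|H_t(u)|
$$
exists. The sequence $(\kappa_t)$ is strictly decreasing, and with an absolute constant $\ca>0$
$$
\ca\, t^{-3/4}\,2^{-t/2}\leq\kappa_t\leq\sqrt{2t}\;2^{-t/2}.
$$
\end{theorem}

These are the constants of Theorem \ref{th1}. The table shows what the upper bound gives in Corollary \ref{co1}.
\begin{center}
\begin{tabular}{|l||c|c|c|c|c|}
\hline
range of $\beta$ & $(0,1)$ & $(2,3)$ & $(4,5)$ & $(9,10)$ & $(19,20)$\\
\hline
limit of $c^*$ & $\kappa_1$ & $\kappa_3$ & $\kappa_5$ & $\kappa_{10}$ & $\kappa_{20}$\\
\hline
upper bound & $1$ & $0.87$ & $0.56$ & $0.14$ & $0.0062$\\
\hline
\end{tabular}
\end{center}

The steps have the following origin. An anchored box is given by the multiset of its side lengths and by their arrangement among the coordinates. Formula \eqref{cov} expands the Brownian sheet by its degree in the arrangement. The part of degree $p$ has about $s^p$ degrees of freedom, so it can be suppressed on an event of probability about $\exp(-s^p)$. The main work is to show that nothing cheaper helps: at a cost much smaller than $s^t$, the maximum of the part of degree at least $t$ cannot be lowered even by one percent. This is Lemma \ref{rigid}.

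That lemma is a statement about mean-field spin glasses. The closest earlier result we know is due to Huang and Sellke \cite{hs}, who found a transition from linear to at least quadratic speed in the lower tail of the ground state energy of spherical models. We use Chatterjee's method for disorder chaos \cite{ch}, the interpolation of Guerra and Toninelli \cite{gt}, and Talagrand's positivity principle \cite{pan}. Our passage from small probabilities to Gaussian widths is in the spirit of Kuelbs and Li \cite{kl}. The classical small ball problem for the Brownian sheet, for which we refer to \cite{bnu}, concerns the different regime of fixed $s$ and $c\to0$.

We do not treat the critical values $c=\kappa_t$. We also do not know the correct power of $\log s$ in \eqref{low}, or the smallest admissible $\alpha$.

\section{Preliminaries}

We write $\lambda$ for Lebesgue measure, $|A|$ for the cardinality of a set $A$, and $\|\cdot\|$ for Hilbert space norms. The symbol $\ca$ stands for positive absolute constants. Constants $C$ may depend on fixed parameters such as $t$ and $\ve$, but not on $s$, $N$ or $n$. Terms $o(\cdot)$ refer to $s\to\infty$ and are uniform in $N$.

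On any Hilbert space, $W$ denotes the centred Gaussian process with $\E W(f)W(g)=\langle f,g\rangle$. If $\Pi$ is an orthogonal projection, Jensen's inequality gives
\begin{equation}\label{jensen}
\E\sup_{f\in F}W(\Pi f)\leq\E\sup_{f\in F}W(f).
\end{equation}
We use Gaussian concentration, Sudakov's minoration and the Sudakov--Fernique inequality freely, see \cite{blm}.

Let $h_x=\one_{[0,x]}-\lambda([0,x])$, and let $\Psi$ be the convex hull of the functions $\pm h_x$, $x\in[0,1]^s$. Its elements have mean zero and are bounded by $1$. With the norm of $L^2(\lambda)$, put
$$
\Psi_\rho=\{\psi\in\Psi:\|\psi\|\leq\rho\},\qquad Z_N(\psi)=\frac1{\sqrt N}\sum_{n=1}^N\psi(X_n),
$$
$$
w_s(\rho)=\E\sup_{\Psi_\rho}W,\qquad z_{N,s}(\rho)=\E\sup_{\Psi_\rho}Z_N .
$$
All suprema can be restricted to countable sets. We have $\sqrt N D_N^*=\sup_\Psi Z_N$, and $\Psi_\rho=\Psi$ for $\rho\geq1$. The width $w_s(\rho)$ is non-decreasing in $s$ and in $\rho$.

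The next three lemmas are known. The first follows from the standard entropy and bracketing inequalities \cite[Section 2.14 and Lemma 3.4.2]{vw}, since anchored boxes have VC-dimension $s$ and are covered by $(\ca/\delta)^s$ brackets of measure $\delta$ \cite{gb}.

\begin{lemma}\label{entropy}
We have $\E\sup_x|W(\one_{[0,x]})|\leq\ca\sqrt s$. If $Y_1,\dots,Y_N$ are independent with any common law $\nu$ on $[0,1]^s$, then
$$
\E\sup_x\Big|\sum_{n=1}^N\one_{[0,x]}(Y_n)-N\nu([0,x])\Big|\leq\ca\sqrt{sN}.
$$
For $0<\delta\leq1/2$, with suprema over all pairs satisfying $\lambda([0,x]\triangle[0,x'])\leq\delta$,
\begin{align*}
\E\sup|W(\one_{[0,x]}-\one_{[0,x']})|&\leq\ca\sqrt{s\delta\log(1/\delta)},\\
\E\sup|Z_N(h_x-h_{x'})|&\leq\ca\sqrt{s\delta\log(1/\delta)}+\ca\, s\log(1/\delta)/\sqrt N.
\end{align*}
\end{lemma}

The second is Talagrand's concentration inequality \cite{tal} for the class $\Psi_\rho$.

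\begin{lemma}\label{conc}
Let $S=\sup_{\Psi_\rho}Z_N$. For $y>0$,
$$
\PP(|S-\E S|\geq y)\leq\ca\exp\left(-\frac{y^2}{\ca\big(\rho^2+(\E S+y)/\sqrt N\big)}\right).
$$
\end{lemma}

The third is the positivity principle, in the dimension-free form of Panchenko \cite{pan}.

\begin{lemma}\label{pos}
For every $\ve>0$ there is $V=V(\ve)$ with the following property. On the unit sphere of any Euclidean space there is a random field $g$, a mixture of centred Gaussian fields of variance at most $V$, such that for every probability measure $\nu$ on the sphere the probability measure $\nu_g$ proportional to $e^g\nu$ satisfies
$$
\E\nu_g^{\otimes2}\big(\langle\sigma,\sigma'\rangle\leq-\ve\big)\leq\ve .
$$
\end{lemma}

We now compare the empirical and the Gaussian width, by Maurey's sampling argument and Lindeberg's replacement method.

\begin{lemma}\label{univ}
Fix $t\geq1$ and $\eta>0$. Uniformly for $s^{-t}\leq\rho\leq1$ and $N\rho^4\geq s^{1+\eta}$,
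$$
z_{N,s}(\rho)\leq w_s(3\rho)+o(\sqrt s),\qquad w_s(\rho)\leq z_{N,s}(3\rho)+o(\sqrt s).
$$
\end{lemma}

\begin{proof}
Let $M=\lceil\rho^{-2}\log s\rceil$ and $J=\lceil s^2\rho^{-2}\rceil$. Let $\Psi'$ consist of those elements of $\Psi_{3\rho}$ that are averages of $M$ functions $\pm h_x$ with $x\in\{0,1/J,\dots,1\}^s$. Then $\log|\Psi'|\leq C\rho^{-2}s\log^2s$.

Let $Y$ be a realization of $W$ or of $Z_N$, and put $Y^*=\sup_x|Y(h_x)|$. Any $\psi\in\Psi_\rho$ is the mean of a random function $\pm h_x$. The average $\bar\psi$ of $M$ independent copies satisfies
$$
\E\|\bar\psi-\psi\|^2\leq1/M,\qquad \E|Y(\bar\psi)-Y(\psi)|^2\leq (Y^*)^2/M.
$$
For large $s$, some choice therefore has $\|\bar\psi\|\leq2\rho$ and $Y(\bar\psi)\geq Y(\psi)-2Y^*/\sqrt M$. Rounding the corners to the grid changes each box by a set of measure at most $\rho^2/s$, and so produces an element of $\Psi'$. Lemma \ref{entropy} with $\delta=1/s$, together with \eqref{jensen}, shows for both processes that
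$$
\E\sup_{\Psi_\rho}Y\leq\E\max_{\Psi'}Y+o(\sqrt s).
$$

It remains to compare the two expected maxima over $\Psi'$. Put $b=\rho^{-2}\sqrt s\log^3s$, so that $b\leq\sqrt N$ for large $s$. The function $F(z)=b^{-1}\log\sum_{\psi\in\Psi'}e^{bz_\psi}$ differs from $\max_\psi z_\psi$ by $o(\sqrt s)$. Replace the $N$ vectors $(\psi(X_n)/\sqrt N)_\psi$ one at a time by independent Gaussian vectors with the same covariance.

Let $\Delta$ be the current vector, of either kind, and let $z$ be the sum of the others. Let $p_\psi(\theta)$ be the probability weights proportional to $e^{b(z_\psi+\theta\Delta_\psi)}$. The third derivative of $\theta\mapsto F(z+\theta\Delta)$ has modulus at most $8b^2\sum_\psi p_\psi(\theta)|\Delta_\psi|^3$. By Jensen's inequality,
$$
p_\psi(\theta)\leq p_\psi(0)\exp\Big(\theta b\Big(\Delta_\psi-\sum_{\psi'}p_{\psi'}(0)\Delta_{\psi'}\Big)\Big).
$$
Given $z$ and $0\leq\theta\leq1$, the exponent is either bounded by $2$ or centred Gaussian with variance at most $4$. In both cases the third derivative has expected modulus at most $Cb^2\rho^2N^{-3/2}$. The Taylor terms of order at most two have the same expectation for both kinds of vector. The total error is thus at most
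$$
Cb^2\rho^2N^{-1/2}=C\sqrt s\,\sqrt{s/(N\rho^4)}\,\log^6s=o(\sqrt s).\qedhere
$$
\end{proof}

\section{Gaussian fields on product sets}

In this section $T$ is a finite subset of the sphere of radius $r>0$ about the origin of a Euclidean space. Further, $\xi(y)=\sum_p\xi_py^p$ is an entire function with all $\xi_p\geq0$. For a vector $\sigma$ put
$$
\cE_\xi(\sigma)=\big(\sqrt{\xi_p}\,\sigma^{\otimes p}\big)_{p\geq0},\qquad\text{so that}\qquad\langle\cE_\xi(\sigma),\cE_\xi(\sigma')\rangle=\xi(\langle\sigma,\sigma'\rangle).
$$
On every ball about the origin, $\cE_\xi$ is Lipschitz with a constant that does not depend on the dimension. For $v,v'\in T^n$ put
$$
\sigma(v)=n^{-1/2}(v_1,\dots,v_n),\qquad R(v,v')=\langle\sigma(v),\sigma(v')\rangle=\frac1n\sum_{j=1}^n\langle v_j,v_j'\rangle.
$$
Let $X$ be the centred Gaussian field on $T^n$ with covariance $\xi(R(v,v'))$, and let $M_n(\xi)=\E\max X$.

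The first lemma is the comparison of Guerra and Toninelli \cite{gt}. Lemma \ref{pos} takes care of negative values of $R$, where $\xi$ need not be convex.

\begin{lemma}\label{comp}
For every $\ve>0$ there is $\ell_0=\ell_0(\ve)$ such that the following holds. Suppose that $r^2\xi'(r^2)\leq1$. Let $\zeta$ be an entire function with non-negative coefficients and $\zeta'\leq\xi'$ on $[0,r^2]$. Then for all $n\geq1$ and $\ell\geq\max(\ell_0,\log|T|)$,
$$
M_n(\xi)\geq\sqrt n\,\big(M_1(\zeta)-\ve\sqrt\ell\,\big).
$$
\end{lemma}

\begin{proof}
Let $Y(v)=n^{-1/2}\sum_jY_j(v_j)$, where the $Y_j$ are Gaussian fields on $T$ with covariance $\zeta(\langle\cdot,\cdot\rangle)$. Let $g_1,\dots,g_n$ be copies of the field of Lemma \ref{pos} for $\ve'=\ve^2/16$, and put $\ell_0=V(\ve')$. All these fields and $X$ are taken independent. With $b=4\sqrt{n\ell}/\ve$ define
$$
\varphi(\theta)=\E\log\sum_{v\in T^n}\exp\Big(b\sqrt\theta X(v)+b\sqrt{1-\theta}\,Y(v)+\sum_jg_j(v_j/r)\Big).
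$$
Draw $v,v'$ independently, with probabilities proportional to the terms of this sum, and put $R_j=\langle v_j,v_j'\rangle$. Gaussian integration by parts gives
$$
\varphi'(\theta)=\frac{b^2}2\E\Big[\xi(r^2)-\xi\Big(\frac1n\sum_jR_j\Big)-\frac1n\sum_j\big(\zeta(r^2)-\zeta(R_j)\big)\Big].
$$
If each $R_j$ is replaced by its positive part, the bracket becomes non-negative, because $\xi$ is convex and $\xi'\geq\zeta'$ on $[0,r^2]$. Both $\xi$ and $\zeta$ are $r^{-2}$-Lipschitz on $[-r^2,r^2]$. Hence the replacement changes the bracket by at most $2r^{-2}n^{-1}\sum_j\max(-R_j,0)$.

Apply Lemma \ref{pos} to the law of $v_j/r$, conditionally on all fields except $g_j$. This gives $\E\max(-R_j,0)\leq2\ve'r^2$, so $\varphi'\geq-2b^2\ve'$. By Jensen's inequality,
$$
\varphi(0)\geq b\sqrt nM_1(\zeta),\qquad \varphi(1)\leq bM_n(\xi)+n\log|T|+n\ell_0/2.
$$
Therefore $M_n(\xi)\geq\sqrt nM_1(\zeta)-2n\ell/b-2b\ve'$, which is the claim.
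\end{proof}

For the rest of this section $T$, $\xi$ and an integer $t\geq1$ are fixed, and we assume:
\begin{equation}\label{ass}
\text{$\xi_p=0$ for $p<t$;\quad $T$ is an orbit of a group of orthogonal maps;\quad $\textstyle\sum_{\sigma\in T}\sigma=0$.}
\end{equation}
For $B>0$ let $\mu_X$ be the probability measure on $T^n$ proportional to $e^{B\sqrt nX(v)}$. Let $X'$ be a copy of $X$, jointly Gaussian with it, such that $\E X(v)X'(v')=\theta\,\xi(R(v,v'))$. Put $\nu_\theta=\E(\mu_X\otimes\mu_{X'})$. The proof of the next lemma is Chatterjee's argument \cite{ch}, applied to moments of order proportional to $n$.

\begin{lemma}\label{chaos}
Let $t\geq2$, $B>0$, $0<\theta<1$ and $\eta>0$. There is $\gamma>0$ such that $\nu_\theta(|R|>\eta)\leq e^{-2\gamma n}$ for all large $n$.
\end{lemma}

\begin{proof}
Since $t\geq2$, we have $|\xi(y)|\leq C_1y^2$ for $|y|\leq r^2$. Draw $v,\tilde v$ from $\mu_X$ and $v',\tilde v'$ from $\mu_{X'}$, independently. Gaussian integration by parts gives, for $0<\vartheta<1$,
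$$
\frac{d}{d\vartheta}\nu_\vartheta(R^{2k})=B^2n\E\Big[R(v,v')^{2k}\big(\xi(R(v,v'))-\xi(R(v,\tilde v'))-\xi(R(\tilde v,v'))+\xi(R(\tilde v,\tilde v'))\big)\Big].
$$
All four pairs have law $\nu_\vartheta$. By H\"older's inequality the right-hand side is at most $4C_1B^2n\,\nu_\vartheta(R^{2k+2})$. Summing the exponential series, we see that
$$
\vartheta\mapsto\nu_\vartheta\Big(\exp\Big(\Big(\frac1{4r^4}-4C_1B^2\vartheta\Big)nR^2\Big)\Big)
$$
is non-increasing as long as the coefficient of $nR^2$ is positive.

By \eqref{ass}, the measure $\E\mu_X$ is uniform on $T^n$. So under $\nu_0$ the variable $R$ is an average of $n$ independent centred variables bounded by $r^2$. By Hoeffding's lemma the displayed function is at most $\sqrt2$ at $\vartheta=0$. Hence there is $\theta_0\in(0,\theta]$, independent of $n$, with $\nu_{\theta_0}(\exp(nR^2/(8r^4)))\leq\sqrt2$. It follows that
$$
\nu_{\theta_0}(R^{2k})\leq r^{4k}(16k/n)^k\qquad(k\geq1).
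$$

Now $\nu_\vartheta(R^{2k})=\E\langle F(X),F(X')\rangle$, where $F(X)=\sum_v\mu_X(v)\sigma(v)^{\otimes2k}$. By the Hermite expansion of $F$, this is a power series in $\vartheta$ with non-negative coefficients. Write $\theta=\theta_0^\omega$ with $0<\omega\leq1$. H\"older's inequality gives
$$
\nu_\theta(R^{2k})\leq\nu_{\theta_0}(R^{2k})^\omega\,\nu_1(R^{2k})^{1-\omega}\leq r^{4k}(16k/n)^{\omega k}.
$$
Take $k=\lceil2\gamma n\rceil$, with $\gamma$ so small that $r^4\eta^{-2}(48\gamma)^\omega\leq e^{-1}$, and apply Markov's inequality.
\end{proof}

Next we show that if independent samples are almost orthogonal with overwhelming probability, then their images under $\cE_\xi$ cannot concentrate near a space of dimension $o(n^t)$.

\begin{lemma}\label{spread}
For every $\ve>0$ there is $\eta>0$, and then for every $\gamma>0$ there is $\delta>0$, such that the following holds for large $n$. Let $\pi$ be a probability measure on $T^n$ with $\pi^{\otimes2}(|R|>\eta)\leq e^{-\gamma n}$. Let $A$ be a self-adjoint operator with $0\leq A\leq I$ and $\tr A\leq\delta n^t$. Then
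$$
\pi\big(\|A^{1/2}\cE_\xi(\sigma(v))\|>\ve\big)\leq\ve .
$$
\end{lemma}

\begin{proof}
Let $L$ be a Lipschitz constant of $\cE_\xi$ on the ball of radius $2r$, and choose $\eta$ with $L\sqrt{2\eta}\leq\ve/2$. Suppose that the event in question has probability greater than $\ve$. Let $\pi_0$ be the conditional law of $\sigma=\sigma(v)$ given this event. Put $m=\gamma n/(8r^2)$, and let $z$ be a global maximizer of
$$
z\mapsto\log\int e^{\langle z,\sigma\rangle}d\pi_0-\frac{\|z\|^2}{2m}.
$$
Let $\pi_1$ be the probability measure proportional to $e^{\langle z,\sigma\rangle}\pi_0$, and let $\bar\sigma$ be its mean. Since $z$ is a critical point, $z=m\bar\sigma$. Comparing the values at $z+y$ and at $z$, we obtain
\begin{equation}\label{subg}
\int e^{\langle y,\sigma-\bar\sigma\rangle}d\pi_1\leq e^{\|y\|^2/(2m)}\qquad\text{for all }y.
\end{equation}

As $\|z\|\leq mr$, the density of $\pi_1$ with respect to the law of $\sigma$ under $\pi$ is at most $\ve^{-1}e^{2mr^2}=\ve^{-1}e^{\gamma n/4}$. Therefore, for large $n$,
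$$
\|\bar\sigma\|^2=\int\langle\sigma,\sigma'\rangle\,d\pi_1^{\otimes2}\leq\eta+r^2\ve^{-2}e^{-\gamma n/2}\leq2\eta .
$$
Let $\tau,\tau'$ be independent copies of $\sigma-\bar\sigma$ under $\pi_1$. By the choice of $\eta$, we always have $\|A^{1/2}\cE_\xi(\tau)\|\geq\ve/2$.

On the other hand, \eqref{subg} and $\|\tau'\|\leq2r$ give $\E\langle\tau,\tau'\rangle^{2t}\leq Cm^{-t}$. Also $|\xi(y)|\leq C|y|^t$ for $|y|\leq4r^2$. The operator $S=\E\cE_\xi(\tau)\otimes\cE_\xi(\tau)$ thus satisfies $\tr S^2=\E\xi(\langle\tau,\tau'\rangle)^2\leq Cm^{-t}$. Hence
$$
\ve^2/4\leq\tr(AS)\leq(\tr A^2)^{1/2}(\tr S^2)^{1/2}\leq C(\delta n^tm^{-t})^{1/2}.
$$
Since $n/m$ is constant, this is false for small $\delta$.
\end{proof}

The following lemma is the core of the paper. It says that the maximum of the field is almost attained by convex combinations of very small norm.

\begin{lemma}\label{rigid}
Assume \eqref{ass}. For every $\ve>0$ there is $K=K(T,\xi,t,\ve)$ such that the following holds for $n\geq K$. Let $h_v=h_v'+h_v''$, $v\in T^n$, be vectors of norm at most $1$ with
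$$
\langle h'_v,h'_{v'}\rangle=\xi(R(v,v')),\qquad\langle h'_v,h''_{v'}\rangle=0\qquad\text{for all }v,v'.
$$
Let $\mathcal C$ be the convex hull of the vectors $\pm h_v$. Then
$$
\E\sup\big\{W(\psi):\ \psi\in\mathcal C,\ \|\psi\|^2\leq Kn^{1-t}\big\}\geq M_n(\xi)-3\ve\sqrt n .
$$
\end{lemma}

\begin{proof}
For $t=1$ this is \eqref{jensen}, with $K=1$. Let $t\geq2$. We work in the span of all $h'_v$ and $h''_v$, and write $W(\psi)=\langle G,\psi\rangle$ with a standard Gaussian vector $G$. The variable $G^*=\max_v|\langle G,h_v\rangle|$ satisfies $\E(G^*)^2\leq Cn$. We construct two random elements $\psi_0,\psi_1$ of $\mathcal C$. The first has a large value and the second has a small norm. We then show that the second has a large value too.

\emph{The first element.} Write $\mu_G$ for the measure $\mu_X$ of the field $X(v)=\langle G,h'_v\rangle$. With an independent copy $G'$ of $G$, put
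$$
\tilde G=\sqrt\theta\,G+\sqrt{1-\theta}\,G',\qquad\pi_G=\E(\mu_{\tilde G}\mid G),\qquad\psi_0(G)=\sum_v\pi_G(v)h_v .
$$
We have $\E(G\mid\tilde G)=\sqrt\theta\,\tilde G$, and the variables $\langle G,h''_v\rangle$ are independent of $\mu_G$. Therefore
\begin{equation}\label{large}
\E\langle G,\psi_0\rangle=\sqrt\theta\,\E\sum_v\mu_G(v)X(v)\geq\sqrt\theta\Big(M_n(\xi)-\frac{\sqrt n\log|T|}B\Big)\geq M_n(\xi)-\ve\sqrt n,
\end{equation}
where we fix $B$ large and $\theta<1$ close to $1$, both independent of $n$. Note that $\E\pi_G^{\otimes2}=\nu_\theta$.

Put $\ve_1=\ve/(8B)$. Take $\eta$ from Lemma \ref{spread} for $\ve_1$, then $\gamma$ from Lemma \ref{chaos}, and then $\delta$ from Lemma \ref{spread}.

\emph{The second element.} Let $\Lambda=\delta_1n^{t-1/2}$, where the constant $\delta_1>0$ is so small that $\Lambda\E G^*\leq\ve_1\delta n^t$. Let $y(G)$ be the point of the polytope $\Lambda\mathcal C$ nearest to $G$, and put $\psi_1=y/\Lambda$. For $\psi\in\mathcal C$ we have $\langle G-y,\Lambda\psi-y\rangle\leq0$, that is,
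\begin{equation}\label{vi}
\langle G,\psi_1\rangle-\Lambda\|\psi_1\|^2\geq\langle G,\psi\rangle-\langle y,\psi\rangle .
\end{equation}
The map $y$ is odd and Lipschitz, and its derivative $Dy$ is almost everywhere an orthogonal projection. Thus $\E y=0$, and integration by parts gives $\E\tr Dy=\E\langle G,y\rangle\leq\ve_1\delta n^t$.

\emph{The two elements are almost uncorrelated.} With a further independent copy $G''$ of $G$, define
$$
A(G)=\int_0^1\E\Big(Dy\big(\vartheta G+\sqrt{1-\vartheta^2}\,G''\big)\,\Big|\,G\Big)\,d\vartheta .
$$
Then $0\leq A\leq I$ and $\E\tr A\leq\ve_1\delta n^t$. Since $\E y=0$, the Gaussian covariance identity (see \cite{ch}), applied to each coordinate, gives
$$
\E\langle y,\psi_0\rangle=\E\tr(A\,D\psi_0).
$$
Put $\bar h=\sum_v\mu_{\tilde G}(v)h_v$. Differentiating $\mu_{\tilde G}$ with respect to $G$, we find
$$
\tr(A\,D\psi_0)=B\sqrt{\theta n}\,\E\Big(\sum_v\mu_{\tilde G}(v)\langle Ah'_v,h_v-\bar h\rangle\,\Big|\,G\Big)\leq2B\sqrt n\sum_v\pi_G(v)\langle Ah'_v,h'_v\rangle^{1/2}.
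$$
The last sum is always at most $1$.

By Markov's inequality and Lemma \ref{chaos}, outside an event of probability at most $\ve_1+e^{-\gamma n}\leq2\ve_1$ we have
$$
\tr A\leq\delta n^t\qquad\text{and}\qquad\pi_G^{\otimes2}(|R|>\eta)\leq e^{-\gamma n}.
$$
Compress $A$ to the span of the $h'_v$, and identify $h'_v$ isometrically with $\cE_\xi(\sigma(v))$. Outside the exceptional event, Lemma \ref{spread} then shows that the sum is at most $2\ve_1$. Consequently $\E\langle y,\psi_0\rangle\leq8B\ve_1\sqrt n=\ve\sqrt n$.

\emph{Conclusion.} Taking $\psi=\psi_0$ in \eqref{vi} and using \eqref{large}, we get $\E\langle G,\psi_1\rangle\geq M_n(\xi)-2\ve\sqrt n$. Taking $\psi=0$, we get $\|\psi_1\|^2\leq G^*/\Lambda$. So the event $\|\psi_1\|^2>Kn^{1-t}$ has probability at most $C/(\delta_1K)$. Replace $\psi_1$ by $0$ on this event. By the Cauchy--Schwarz inequality this lowers $\E\langle G,\psi_1\rangle$ by at most $C\sqrt{n/(\delta_1K)}$, which is less than $\ve\sqrt n$ for large $K$.
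\end{proof}

For $T=\{-1,1\}$ and $\xi(y)=y^t$, Lemma \ref{rigid} and Gaussian concentration give
$$
\PP\big(\max|X|\leq\E\max X-\ve\sqrt n\,\big)\leq\exp(-n^t/C)
$$
for every $\ve>0$ and large $n$. This is a lower tail bound of speed $n^t$ for the maximal modulus in the Ising $t$-spin model.

\section{Proof of Theorem \ref{th2}}

Until the end of this section we define $\kappa_t$ as the upper limit of $s^{-1/2}\E\sup_u|H_t(u)|$.

\medskip\noindent\emph{A representation of the fields.} For $u\in[0,\infty)^s$ define $\phi_u\in L^2(0,\infty)$ and $\sigma_u\in L^2(0,\infty)^s$ by
$$
\phi_u=\frac1s\sum_{j=1}^s\one_{[0,su_j]},\qquad\sigma_u=\Big(\one_{[0,u_i]}-\frac1s\sum_{j=1}^s\one_{[0,u_j]}\Big)_{1\leq i\leq s}.
$$
Then $\langle\phi_u,\phi_{u'}\rangle=Q(u,u')$ and $\langle\sigma_u,\sigma_{u'}\rangle=R(u,u')$. Write $\cE_t$ for $\cE_{e_t}$, and put
$$
k_t(u)=e^{-a(u)}\,\cE_0(\phi_u)\otimes\cE_t(\sigma_u).
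$$
We can take $H_t(u)=W(k_t(u))$. The vector $k_t(u)$ is the image of $k_0(u)$ under a fixed orthogonal projection.

With $x_i=e^{-u_i}$, the vectors $k_0(u)$ have the same inner products as the functions $\one_{[0,x]}$. We identify the two, ignoring boxes of measure zero. Then $h_x=k_0(u)-e^{-a(u)}k_0(0)$.

\medskip\noindent\emph{Orbits.} An orbit $O$ is the set of all rearrangements of one vector $u$. On $O$ the quantities $a=a(u)$, $\phi_u$ and $r^2=\|\sigma_u\|^2=a-\|\phi_u\|^2$ are constant. The covariance of $H_t$ on $O$ is $\xi(R(u,u'))$, where
\begin{equation}\label{xi}
\xi=e^{-a-r^2}e_t .
\end{equation}
Let $t\geq1$. The function $e^{-y}e_{t-1}(y)$ is a tail probability of the Poisson law with mean $y$, and so is non-decreasing for $y\geq0$. Hence
\begin{equation}\label{xip}
\xi'(r^2)\leq e^{-2a}e_{t-1}(a)\leq e^{-a},\qquad r^2\xi'(r^2)\leq1 .
\end{equation}
If $r>0$, then $\xi$ and $T=\{\sigma_u:u\in O\}$ satisfy \eqref{ass}.

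Orbits can be concatenated. Let $O$ be an orbit in dimension $s_0$. To $(u^1,\dots,u^n)\in O^n$ assign the vector
\begin{equation}\label{concat}
u=(u^1/n,\dots,u^n/n)\in[0,\infty)^{ns_0}.
\end{equation}
It has the same $a$ and $\phi_u$ as the elements of $O$, and $R(u,u')=\frac1n\sum_jR(u^j,u'^j)$. So on these vectors $H_t$ is the field $X$ on $T^n$ of Section 3.

\medskip\noindent\emph{Reduction to one orbit.} Fix $0<\delta\leq1/2$. Let $\Gamma$ be the set of all $u$ with $a(u)\leq\log(1/\delta)$ whose coordinates are $0$ or of the form $(\delta/s)(1+\delta)^j$ with an integer $j\geq0$. At most $C\log s$ values of the coordinates occur, so $\Gamma$ consists of at most $\exp(C\log^2s)$ orbits. Moreover
$$
|\Gamma|\leq\delta^{-s}\sum_{u\in\Gamma}e^{-sa(u)}\leq\delta^{-s}\Big(1+\sum_{j\geq0}e^{-\delta(1+\delta)^j}\Big)^s\leq e^{Cs}.
$$

If $a(u)>\log(1/\delta)$, the box of $u$ has measure at most $\delta$. Otherwise, round the coordinates of $u$ down to obtain $\hat u\in\Gamma$. This enlarges the box by at most
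$$
e^{-a(\hat u)}\big(a(u)-a(\hat u)\big)\leq e^{-a(\hat u)}\delta\big(1+a(\hat u)\big)\leq\delta.
$$
Now let $\ve>0$, and choose $\delta=\delta(\ve)$ small. For large $s$ and every orthogonal projection $\Pi$ we obtain
\begin{equation}\label{red}
\E\sup_u|W(\Pi k_0(u))|\leq\max_{O\subset\Gamma}\E\max_{u\in O}W(\Pi k_0(u))+\ve\sqrt s .
\end{equation}
Indeed, by Lemma \ref{entropy} and \eqref{jensen}, passing to $\Gamma$ costs at most $\ve\sqrt s/2$. By Gaussian concentration, moving the maximum over the orbits and the two signs out of the expectation costs at most $C\log s$.

In particular, for arbitrarily large $s$ there is an orbit $O$ with
\begin{equation}\label{good}
\E\max_OH_t\geq(\kappa_t-2\ve)\sqrt s,\qquad\log|O|\leq C(\ve)s .
\end{equation}

\medskip\noindent\emph{Size of $\kappa_t$.} On an orbit,
$$
\E(H_t(u)-H_t(u'))^2=2\big(\xi(r^2)-\xi(R(u,u'))\big)\leq\xi'(r^2)\sum_i|u_i-u_i'| .
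$$
Let $B_1,\dots,B_s$ be independent Brownian motions. For $m>0$ we have $\E\sup_{y\geq0}(B_i(y)-my)=1/(2m)$. Hence
$$
\E\max_{u\in O}\sum_iB_i(u_i)\leq\inf_{m>0}\Big(ma+\frac s{2m}\Big)=\sqrt{2as}.
$$
The Sudakov--Fernique inequality and \eqref{xip} give
\begin{equation}\label{rs}
\frac1s\Big(\E\max_OH_t\Big)^2\leq2ae^{-2a}e_{t-1}(a)=\sum_{j\geq t}j2^{1-j}\,e^{-2a}\frac{(2a)^j}{j!}\leq\min\big(2ae^{-a},\,t2^{1-t}\big).
\end{equation}
With \eqref{good} this yields $\kappa_t\leq\sqrt{2t}\,2^{-t/2}$.

For the lower bound, apply \eqref{concat} to the orbit of $(t/2,0,\dots,0)$ in dimension $4t$. Here $a=t/2$ and $r^2=a(1-1/(4t))$. The elements of $O^n$ are words of length $n$ over $4t$ letters. Two words that agree in a proportion $f$ of the positions have $R=a(f-1/(4t))$.

By Hoeffding's inequality and a greedy choice, there are at least $e^{n/8}$ words with $f\leq1/2$ for every pair. These pairs satisfy $|R|\leq r^2/2$, and so
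$$
\E(H_t(u)-H_t(u'))^2\geq\xi(r^2)\geq e^{-t}r^{2t}/t!\geq\ca2^{-t}t^{-1/2}.
$$
As $n=s/(4t)$, Sudakov's minoration gives $\kappa_t\geq\ca t^{-3/4}2^{-t/2}$.

\medskip\noindent\emph{Strict monotonicity.} Let $\ve<\kappa_{t+1}/4$, and take $O$ as in \eqref{good} for $t+1$. By \eqref{rs} we have $2ae^{-a}\geq\kappa_{t+1}^2/4$. Thus $r^2\leq a\leq a_0$, where $a_0$ depends only on $t$.

Put $\omega=(a_0e^{a_0})^{-1}$. For $0\leq y\leq a_0$,
$$
e_{t-1}(y)-e_t(y)=\frac{y^{t-1}}{(t-1)!}\geq\omega\,\frac{y^te^y}{t!}\geq\omega\,e_t(y).
$$
So Lemma \ref{comp} applies with $n=1$, with $\xi$ from \eqref{xi}, and with $\zeta=(1+\omega)e^{-a-r^2}e_{t+1}$. For large $s$ it gives
$$
\E\max_OH_t\geq\sqrt{1+\omega}\,(\kappa_{t+1}-2\ve)\sqrt s-\ve\sqrt s.
$$
Letting $\ve\to0$, we obtain $\kappa_t\geq\sqrt{1+\omega}\,\kappa_{t+1}>\kappa_{t+1}$.

\medskip
The existence of the limit will follow from the next lemma, which is also what we need for Theorem \ref{th1}.

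\begin{lemma}\label{width}
For $t\geq1$ and $\ve>0$ there is $K\geq1$ such that for all large $s$
\begin{align}
w_s(\rho)&\geq(\kappa_t-\ve)\sqrt s&&\text{if }\rho^2\geq Ks^{1-t},\label{wlow}\\
w_s(\rho)&\leq\E\sup_u|H_t(u)|+\ve\sqrt s+K\rho\,(s\log s)^{(t-1)/2}&&\text{for all }\rho>0.\label{wup}
\end{align}
\end{lemma}

\begin{proof}
It suffices to prove both bounds for small $\ve$, with a fixed multiple of $\ve$ in place of $\ve$.

Choose an orbit $O$ as in \eqref{good}, in a dimension $s_0$. If $s_0$ is large enough, Lemma \ref{comp} with $\zeta=\xi$ shows that $M_n(\xi)\geq(\kappa_t-3\ve)\sqrt{ns_0}$ for all $n$. Keep $s_0$ and $O$ fixed, and let $n=\lfloor s/s_0\rfloor$.

Apply Lemma \ref{rigid} to the functions $h_x$ that belong to the vectors \eqref{concat}, with $h'=k_t(u)$ and $h''=h_x-k_t(u)$. The required orthogonality holds because $h''$ has degree less than $t$ in the second tensor factor. For a suitable $K$ and $\rho^2\geq Ks^{1-t}$ we obtain
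$$
w_s(\rho)\geq w_{ns_0}(\rho)\geq(\kappa_t-6\ve)\sqrt{ns_0}.
$$
Since $ns_0/s\to1$, this proves \eqref{wlow}.

For \eqref{wup}, take $\delta$ and $\Gamma$ as in \eqref{red}. For $u\in\Gamma$ the function $\phi_u$ is non-increasing, has values in $[0,1]$, and has integral $a(u)\leq\log(1/\delta)$. All functions with these properties are dominated by the square integrable function $\min(1,\log(1/\delta)/y)$. By Helly's selection theorem they form a compact subset of $L^2(0,\infty)$. Hence there is a finite-dimensional space $U$, independent of $s$, such that $\cE_0(\phi_u)$ is within distance $\ve$ of $U$ for all $u\in\Gamma$.

The vectors $\sigma_u$, $u\in\Gamma$, span a space $U'$ of dimension at most $Cs\log s$. Put
$$
S=U\otimes\bigoplus_{p<t}(U')^{\otimes p},\qquad\text{so that}\qquad\dim S\leq C(s\log s)^{t-1}.
$$
Let $\Pi$ be the projection onto $S^\perp$, and let $P_U$ be the projection onto $U$. For $u\in\Gamma$,
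$$
\Pi k_0(u)=k_t(u)+e^{-a(u)}\big((I-P_U)\cE_0(\phi_u)\big)\otimes\big(\cE_0(\sigma_u)-\cE_t(\sigma_u)\big).
$$
On an orbit $\phi_u$ is constant, and $\|\cE_0(\phi_u)\|\geq1$. So there the Gaussian field of the last term has the law of $\ve'(H_0-H_t)$ for some $0\leq\ve'\leq\ve$. Its expected maximum is at most $\ca\ve\sqrt s$, by \eqref{jensen} and Lemma \ref{entropy}.

Now \eqref{red} gives $\E\sup_x|W(\Pi h_x)|\leq\E\sup|H_t|+\ca\ve\sqrt s+1$, where the last term accounts for the centring of $h_x$. Finally,
$$
w_s(\rho)\leq\E\sup_x|W(\Pi h_x)|+\E\sup_{\|\psi\|\leq\rho}W((I-\Pi)\psi),
$$
and the second expectation is at most $\rho\sqrt{\dim S}$.
\end{proof}

For $\rho^2=Ks^{1-t}$ the last term of \eqref{wup} is $o(\sqrt s)$. Comparing \eqref{wlow} with \eqref{wup}, we see that the lower limit of $s^{-1/2}\E\sup|H_t|$ is at least $\kappa_t-2\ve$. So the limit exists, and Theorem \ref{th2} is proved.

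\section{Proof of Theorem \ref{th1}}

The properties of the sequence $(\kappa_t)$ are contained in Theorem \ref{th2}. Let $N\geq s^\alpha$ with $\alpha>2t-1$. Every radius used below satisfies $s^{1-t-o(1)}\leq\rho^2\leq1$. Hence $N\rho^4\geq2s^{1+\eta}$ for some fixed $\eta>0$ and large $s$, and Lemma \ref{univ} applies to any number of points between $N/2$ and $N$.

\medskip\noindent\emph{Proof of \eqref{up}.} Let $\ve=(\kappa_t-c)/3$. Take $K$ from Lemma \ref{width}, and put $\rho^2=\min(1,Ks^{1-t})$. Let $S=\sup_{\Psi_{3\rho}}Z_N$. By \eqref{wlow} and Lemma \ref{univ}, $\E S\geq(\kappa_t-2\ve)\sqrt s$ for large $s$.

We have $S\leq\sqrt ND_N^*$. So $\E S\leq\ca\sqrt s$, and the event $D_N^*\leq c\sqrt{s/N}$ implies $S\leq\E S-\ve\sqrt s$. Since $\sqrt{s/N}=o(\rho^2)$, Lemma \ref{conc} gives
$$
p(c,s,N)\leq\ca\exp\Big(-\frac{\ve^2s}{C\rho^2}\Big).
$$
As $s/\rho^2\geq s^t/K$, this proves \eqref{up}.

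\medskip\noindent\emph{Proof of \eqref{top}.} Lemma \ref{univ} and \eqref{wup}, with $t=1$ and $\rho=1$, give $\E\sqrt ND_N^*\leq(\kappa_1+o(1))\sqrt s$. Now apply Lemma \ref{conc} with $\rho=1$.

\medskip\noindent\emph{Proof of \eqref{low}.} We let most of the points be typical, and use the remaining ones to correct them. Fix $\kappa_{t+1}<c_1<c_2<c$ and a small constant $\delta>0$. Put $N_2=\lceil\delta N\rceil$ and $N_1=N-N_2$.

By \eqref{wup} for $t+1$ and Lemma \ref{univ}, there is a constant $C_2\geq1$ such that for large $s$
$$
z_{N_1,s}(\rho)\leq c_1\sqrt s,\qquad\text{where}\quad\rho^2=\frac{s}{C_2(s\log s)^t}.
$$
By Markov's inequality, with probability at least $1-c_1/c_2$ the first $N_1$ points satisfy $\sup_{\Psi_\rho}Z_{N_1}\leq c_2\sqrt s$. Fix such points, and put $L=c_2\sqrt s/\rho$.

If $\psi\in\Psi$ has norm greater than $\rho$, then $\rho\psi/\|\psi\|\in\Psi_\rho$, and so $Z_{N_1}(\psi)\leq L\|\psi\|$. Therefore
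$$
\sup_{\psi\in\Psi}\ \min_{\|g\|\leq L}\big(Z_{N_1}(\psi)-\langle g,\psi\rangle\big)=\sup_{\psi\in\Psi}\big(Z_{N_1}(\psi)-L\|\psi\|\big)\leq c_2\sqrt s .
$$
The expression on the left is affine in each variable and weakly continuous in $g$. The set $\Psi$ is convex, and balls of $L^2(\lambda)$ are weakly compact. By the minimax theorem there is $g$ with $\|g\|\leq L$ and
\begin{equation}\label{corr}
|Z_{N_1}(h_x)-\langle g,h_x\rangle|\leq c_2\sqrt s\qquad\text{for all }x.
\end{equation}

Put $f_0=-\sqrt{N_1}\,g/N_2$. Then
$$
m:=N_2\|f_0\|^2\leq\frac{c_2^2s}{\delta\rho^2}\leq C(s\log s)^t=o(\sqrt{sN}).
$$
Let $f_1=f_0\one_{\{|f_0|\leq1/4\}}$ and $f=f_1-\int f_1\,d\lambda$. Then $1+f$ is a probability density, and $\|f\|\leq\|f_0\|$. Since $h_x$ has mean zero and is bounded by $1$,
$$
|\langle f-f_0,h_x\rangle|\leq\int|f_1-f_0|\,d\lambda\leq4\|f_0\|^2 .
$$

Let $\PP_f$ be the law under which the last $N_2$ points are independent with density $1+f$. We write
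$$
\sum_{n=1}^Nh_x(X_n)=\sqrt{N_1}\big(Z_{N_1}(h_x)-\langle g,h_x\rangle\big)+N_2\langle f-f_0,h_x\rangle+\sum_{n>N_1}\big(h_x(X_n)-\langle f,h_x\rangle\big).
$$
Under $\PP_f$ the last sum is the centred empirical process of the measure $(1+f)\lambda$. By \eqref{corr}, Lemma \ref{entropy} and Markov's inequality, with $\PP_f$-probability at least $1/2$ we have
$$
ND_N^*\leq c_2\sqrt{sN}+4m+\ca\sqrt{sN_2}\leq c\sqrt{sN},
$$
provided that $\delta$ was chosen small enough and $s$ is large.

Let $E$ be the set of positions of the last $N_2$ points for which $ND_N^*\leq c\sqrt{sN}$. By the Cauchy--Schwarz inequality,
$$
\tfrac14\leq\PP_f(E)^2\leq\PP(E)\,(1+\|f\|^2)^{N_2}\leq\PP(E)\,e^m .
$$
This holds for every choice of the first $N_1$ points as above. By Fubini's theorem,
$$
p(c,s,N)\geq\tfrac14(1-c_1/c_2)\exp\big(-C(s\log s)^t\big).
$$
This proves \eqref{low} and completes the proof of Theorem \ref{th1}.

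\medskip
Finally, let $t-1<\beta<t$. By \eqref{up}, $e^{s^\beta}p(c,s,N)\to0$ for every $c<\kappa_t$. For $c>\kappa_t$ the same product tends to infinity, by \eqref{low} for $t-1$ if $t\geq2$, and by \eqref{top} if $t=1$. Both assertions of Corollary \ref{co1} follow.

\end{document}
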